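# Snuffy at Optimal Depth: Uniform Universal Approximation to Within One Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse transformers make attention affordable on whole slide images, but they can need many layers to stay expressive. For the Snuffy pattern, with $n$ patches and $\lambda_r$ random global patches per layer, Jafarinia et al. show that about $n\log 2/\lambda_r$ layers meet a sufficient condition for $L^p$ universality. We determine, to within one layer, the depth that is necessary and sufficient for universality in the *uniform* norm. The result holds for every choice of the global patches and every width $m\ge 5d+1$, where $d$ is the feature dimension. The numbers of heads and hidden neurons are unrestricted. For the random pattern, the optimal depth concentrates at $\alpha n/\lambda_r$, with an explicit constant $\alpha\le\sqrt{2d/m}<\log 2$, and satisfies a central limit theorem.

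## 1 Introduction

A whole slide image is usually cut into thousands of patches, which makes full self-attention expensive. The Snuffy architecture of Jafarinia et al. [1] selects a few *global* patches in each layer: $\lambda_{top}$ fixed ones and $\lambda_r$ random ones. A global patch attends to all patches. Every other patch attends only to itself and to the global patches.

The main theorem of [1] concerns the number of layers after which half of the patches have been global. This number concentrates at $n\log 2/\lambda_r$, and from then on the pattern satisfies the universality criterion of Yun et al. [2]. The guarantee has three limitations. It gives no lower bound. The networks of [2] cycle through the patterns, so their actual depth grows with the accuracy. Finally, the error is measured in $L^p$, which permits large errors on individual inputs. Cheng et al. [4] have since shown that connectivity is enough in $L^p$, so that two attention layers suffice when $\lambda_{top}\ge1$. To our knowledge, the depth needed for a guarantee on *every* input has remained open.

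We show that this depth is governed by *returns*, the occasions on which a patch that was global before becomes global again. Let $R_L$ be the number of returns in the first $L$ layers, and let $\nu_L$ be the number of patches that are global in none of them. Our contributions are the following.

- **A sharp criterion.** At width $m\ge5d+1$, depth $L$ is uniformly universal if $mR_L\ge d\nu_L$, and it is not if $mR_L<d(\nu_L-1)$. This determines the optimal depth to within one layer (Theorem 1). The depth does not depend on the target or the accuracy.
- **The optimal constant.** The constant $\log2$ is replaced by the positive root $\alpha$ of $(1+\lambda_{top}/\lambda_r)\alpha+(1-d/m)e^{-\alpha}=1$. The resulting layer count $\alpha n/\lambda_r$ is within a factor of three of
$$\min\Big\{\frac{n}{\lambda_r}\sqrt{\frac{2d}{m}},\ \frac{nd}{m\,\lambda_{top}}\Big\}.$$
- **Concentration of the optimal depth.** We prove a two-sided bound valid for every $n$, and a Gaussian limit with explicit variance (Theorem 2).

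## 2 Related Work

**Universality in $L^p$.** Yun et al. [2] and Zaheer et al. [3] treat sparse transformers of unbounded depth. Kajitsuka and Sato [5] show that one dense attention layer suffices. The closest result to ours is Corollary 2 of Cheng et al. [4], which needs only enough attention layers for every token to reach every other. A single return gives this connectivity. We show that the uniform norm requires about $d\nu_L/m$ returns.

**Uniform approximation.** Jiao et al. [6] and Hong et al. [7] give uniform approximation results for dense attention. De Feo [8] allows a fixed mask, for targets whose $k$-th output depends only on the tokens directly visible to token $k$. In that construction, either the depth grows with the accuracy or the width exceeds $nd$. Our targets are arbitrary, and both depth and width are fixed.

**Lower bounds.** The Borsuk–Ulam theorem is a classical tool in nonlinear approximation [9], and it bounds the latent dimension of pooling models [10, 11]. Loukas [12] derives depth–width bounds for message passing from communication across cuts. Our obstruction is a continuous analogue of index coding [13], in which all receivers hear one broadcast and each has its own side information. The usual cut argument freezes the inputs of half of the receivers and loses a factor of two. Proposition 1 avoids this loss.

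**Borrowed techniques.** Lemma 1 begins with the Baire category proof of Kolmogorov's superposition theorem, due to Hedberg [14] and Kahane [15]. Superposition was applied to transformers in [6], among other works. Lemma 2 separates positions by translation, as in [16], and extracts polynomials by differentiating in the weights, as in [17]. Proposition 1 uses the classical link between Löwner matrices and rational functions [18]. The representation of $\nu_L$ as a sum of independent Bernoulli variables is due to Vatutin and Mikhailov [19].

## 3 Background

### 3.1 Notation

Throughout, $n\ge2$, $m\ge d\ge1$, $[n]=\{1,\dots,n\}$ and $\mathcal X=[0,1]^{d\times n}$. The $k$-th column of $X$ is $X_k$, and $X_S$ consists of the columns indexed by $S$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, $e_1$ for the first unit vector, and $\Phi$ for the standard normal distribution function.

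We use the theorems of Baire, Tietze and Stone–Weierstrass, and two further facts. One-hidden-layer ReLU networks approximate every continuous map uniformly on compact sets [17]. By the Borsuk–Ulam theorem, a continuous map $S^a\to\mathbb R^b$ with $b\le a$ takes equal values at some antipodal pair.

### 3.2 Sparse Transformers

Let $\mathcal A_k^l\subseteq[n]$ be the set that patch $k$ attends to in layer $l$. We use the blocks of [2], with biases written out. For $H\in\mathbb R^{m\times n}$ and $h\in\mathbb R^m$,
$$\mathrm{SAttn}^l(H)_k=H_k+\sum_i W_O^iW_V^iH_{\mathcal A_k^l}\,\mathrm{softmax}\Big((W_K^iH_{\mathcal A_k^l})^T(W_Q^iH_k+b^i)\Big),$$
$$\mathrm{FF}^l(h)=h+W_2\,\mathrm{ReLU}(W_1h+b_1)+b_2 .$$
Each layer has its own weights, and $\mathrm{FF}^l$ acts column by column. A network of **width** $m$ and **depth** $L$ computes
$$H^0=\mathrm{FF}^0(W_{in}X+E),\qquad H^l=\mathrm{FF}^l\big(\mathrm{SAttn}^l(H^{l-1})\big),$$
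and outputs $W_{out}H^L\in\mathbb R^{d\times n}$. Here $E\in\mathbb R^{m\times n}$ is a trainable positional encoding, as in [2]. The numbers of heads and hidden neurons are finite but unrestricted. Our constructions use only heads of size one.

### 3.3 Snuffy Sparsity Patterns

**Definition 1** ([1]). Given nonempty sets $\Lambda^1,\Lambda^2,\ldots\subseteq[n]$ of global patches, let $\mathcal A_k^l=[n]$ if $k\in\Lambda^l$, and $\mathcal A_k^l=\{k\}\cup\Lambda^l$ otherwise. In the *random pattern*, $\Lambda^l=\Lambda_{top}\cup\Lambda_r^l$. Here $\Lambda_{top}$ is a fixed set of size $\lambda_{top}\ge0$, and the $\Lambda_r^l$ are independent uniform subsets of $[n]\setminus\Lambda_{top}$ of size $\lambda_r\ge1$.

As in the analysis of [1], the sets do not depend on the input, and the weights may depend on the sets.

**Definition 2.** Depth $L$ is *uniformly universal* if every continuous $f:\mathcal X\to\mathbb R^{d\times n}$ is a uniform limit of networks of width $m$ and depth $L$. The least such $L\ge1$ is denoted $L^*$.

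**Definition 3.** Fix $L$. A patch is *uncovered* if it lies in none of $\Lambda^1,\dots,\Lambda^L$. A *return* is a triple $(j,l,l')$ with $l<l'\le L$ such that $j$ is global in layers $l$ and $l'$ and in no layer between them. We write $\nu_L$ for the number of uncovered patches and $R_L$ for the number of returns.

Every appearance of a global patch, except its first, ends exactly one return. Hence
$$R_L=\sum_{l\le L}|\Lambda^l|-(n-\nu_L).\tag{1}$$

## 4 Method

The construction uses each return $(j,l,l')$ as a relay. In layer $l$, patch $j$ computes $m$ entries of $f(X)$. In layer $l'$, the patches that need those entries read them. The difficulty lies in the first step, where one layer of width $m$ must evaluate an arbitrary function of $nd$ variables.

### 4.1 Patch Encoding

A head applies the same linear projection to all patches. The first lemma gives an encoding for which such projections are enough.

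**Lemma 1.** Let $K=[0,1]^D$. There is a continuous $\psi:K\to\mathbb R^{2D+1}$ such that, for every $J\ge1$, the finite sums of functions
$$(w_1,\dots,w_J)\mapsto g\big(\theta\cdot\psi(w_1),\dots,\theta\cdot\psi(w_J)\big),\qquad \theta\in\mathbb R^{2D+1},\ g\in C(\mathbb R^J),$$
are dense in $C(K^J)$.

*Proof.* See Supplementary Material A.1.

### 4.2 Attention Component

A *state* is a tuple $u=(u_k)_{k\in[n]}$ of continuous maps $\mathcal X\to\mathbb R^m$. It is *reachable at depth $l$* if, for all continuous $\chi_1,\dots,\chi_n:\mathbb R^m\to\mathbb R^m$, the map $X\mapsto(\chi_k(u_k(X)))_k$ is a uniform limit of hidden matrices $H^l$.

**Lemma 2.**

(a) A state in which each $u_k$ depends only on $X_k$ is reachable at depth $0$.

(b) Let $u$ be reachable at depth $l-1$, and let $v$ be a state. Suppose that each coordinate of each $v_k$ is a uniform limit of finite sums of functions $g\big((\theta\cdot u_j)_{j\in\mathcal A_k^l}\big)$, with $\theta\in\mathbb R^m$ and $g$ continuous. Then $v$ is reachable at depth $l$.

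*Proof.* See Supplementary Material A.2.

### 4.3 Relay Architecture

A relaying patch uses all $m$ of its coordinates, so it forgets its own input. We store that input in an uncovered patch.

**Lemma 3.** If $m\ge5d+1$ and $mR_L\ge d\nu_L$, then depth $L$ is uniformly universal.

*Proof.* Fix $f$, and take $\psi:[0,1]^{2d}\to\mathbb R^{4d+1}$ from Lemma 1. We build reachable states $u^0,\dots,u^L$. Say that patch $k$ *keeps* $X_k$ and $X_j$ if its first $4d+1$ coordinates equal $\psi(X_k,X_j)$. Its last $d$ coordinates form its *output register*. These two groups of coordinates are disjoint.

By Lemmas 1 and 2, each coordinate of $u_k^l$ may be chosen to be either

- (i) any continuous function of the inputs kept at depth $l-1$ by the patches of $\mathcal A_k^l$, or
- (ii) any coordinate of $u_j^{l-1}$, for some $j\in\mathcal A_k^l$.

Let $U$ be the set of uncovered patches, and let $s=\lceil d\nu_L/m\rceil$. Then $s\le R_L$ and $s\le\nu_L$. Split the $d\nu_L$ entries of $f(X)_U$ into $s$ packets of at most $m$ entries, and assign the packets to $s$ distinct returns. Call the patches of these returns *carriers*. There are at most $s$ carriers, so we can give them distinct *hosts* in $U$.

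Start with $u_k^0=(\psi(X_k,X_k),0)$. In layer $l$, make the following updates simultaneously, and leave all other coordinates unchanged by (ii).

1. If a carrier $j$ is global for the first time, its host $k$ sets its first $4d+1$ coordinates to $\psi(X_k,X_j)$.
2. If a chosen return $(j,l,l')$ starts, patch $j$ overwrites its coordinates with the corresponding packet.
3. If a chosen return $(j,l'',l)$ ends, each $k\in U$ copies its own entries of that packet from $u_j^{l-1}$ into its output register.
4. If patch $k$ is global for the last time among layers $1,\dots,L$, it writes $f(X)_k$ into its output register.

A carrier is unchanged before its first global layer, so (i) allows update 1. From then on its host keeps its input. A patch that is not a carrier always keeps its own input. Thus every input is kept by some patch at every depth. Since global patches attend to all patches, (i) allows updates 2 and 4. These two updates never concern the same patch in the same layer. A carrier is unchanged strictly between the two layers of a return, so (ii) allows update 3.

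At depth $L$, the output register of every patch $k$ holds $f(X)_k$. Let $W_{out}$ read this register. ∎

## 5 Uniform Universal Approximation of Snuffy

We now show that Lemma 3 is optimal up to the output of a single patch. We first state a topological proposition about broadcasting and apply it to the Snuffy pattern. We then combine the two bounds.

Number the entries of $X\in\mathbb R^{d\times\nu}$ as $X(1),\dots,X(d\nu)$, and define $F:\mathbb R^{d\times\nu}\to\mathbb R^{d\times\nu}$ by
$$F(X)(i)=\sum_{j\ne i}\frac{(X(i)-X(j))^2}{i-j}.\tag{2}$$

**Proposition 1.** Let $\nu\ge2$. There is $\varepsilon_0=\varepsilon_0(d,\nu)>0$ with the following property. For every continuous $B:[0,1]^{d\times\nu}\to\mathbb R^b$ with $b<d(\nu-1)$, there are $X,X'\in[0,1]^{d\times\nu}$ and $k\in[\nu]$ such that
$$B(X)=B(X'),\qquad X_k=X'_k,\qquad |F(X)_k-F(X')_k|\ge\varepsilon_0 .$$

*Proof.* See Supplementary Material A.3.

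The threshold $d(\nu-1)$ is exact, because the differences $X_{j+1}-X_j$ together with any one column determine $X$.

**Lemma 4.** For any width $m$, if $mR_L<d(\nu_L-1)$, then depth $L$ is not uniformly universal.

*Proof.* The hypothesis forces $\nu_L\ge2$. Let $U$ be the set of uncovered patches. Define the target by $f(X)_U=F(X_U)$, with all other columns zero. Fix any network, and consider only inputs whose columns outside $U$ vanish. Let $B(X_U)\in\mathbb R^{mR_L}$ list the vectors $H_j^l$ over all returns $(j,l,l')$. This map is continuous. Take $X,X'$ and $k\in U$ as given by Proposition 1.

We claim that $H_j^l(X)=H_j^l(X')$ whenever $j=k$ or $j\in\Lambda^{l+1}\cup\dots\cup\Lambda^L$. For $l=0$ this holds because $X_j=X'_j$. Let $l\ge1$, and let $j$ be such a patch.

- If $j\in\Lambda^l$, then $j\neq k$, so $j$ is global again later. A return therefore starts at $(j,l)$, and $H_j^l$ is part of $B$.
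- If $j\notin\Lambda^l$, then $H_j^l$ is a function of $H_j^{l-1}$ and $H_{\Lambda^l}^{l-1}$. These agree at $X$ and $X'$ by induction.

The network thus gives the same $k$-th output on $X$ and $X'$. Its error on one of them is at least $\varepsilon_0/2$. ∎

This proof uses only continuity and the sparsity pattern. It also covers layer normalization, other continuous attention kernels, and position-dependent weights.

**Theorem 1.** Let $m\ge5d+1$, let $\Lambda^1,\Lambda^2,\dots$ be any nonempty subsets of $[n]$, and put
$$T=\min\{L\ge1:\ mR_L\ge d\nu_L\}.$$
Every depth $L\ge T$ is uniformly universal, and no depth $L\le T-2$ is. In particular, $L^*\in\{T-1,T\}$.

*Proof.* Each global patch of a new layer either adds a return or removes an uncovered patch. So $mR_L-d\nu_L$ grows by at least $d$ per layer, and $T$ is finite. Lemma 3 applies to all $L\ge T$. For $L\le T-2$,
$$mR_L-d\nu_L\le mR_{T-1}-d\nu_{T-1}-d<-d,$$
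and Lemma 4 applies. ∎

For the random pattern, $T$ is a stopping time in a coupon collector problem where a repeated coupon is worth $m$ and a new coupon is worth $d$. Its analysis gives the main theorem.

**Theorem 2.** Consider the random pattern with $m\ge5d+1$. Put $\rho=\lambda_{top}/\lambda_r$ and $\kappa=1-d/m$, and let $\alpha$ be the unique positive solution of
$$(1+\rho)\alpha+\kappa e^{-\alpha}=1.\tag{3}$$

(a) We have $\mu/3\le\alpha\le\mu<\log2$, where $\mu=\min\{\sqrt{2d/m},\ d/(m\rho)\}$. The second term is omitted when $\rho=0$.

(b) For all values of the parameters and every $c>0$,
$$\mathbb P\Big(\Big|L^*-\frac{\alpha n}{\lambda_r}\Big|>2+\frac{c\sqrt n}{\lambda_r}\Big)\le\frac9{c^2}.$$

(c) Let $n\to\infty$ with $d,m,\rho$ fixed and $\lambda_r=o(\sqrt n)$. Then, for every real $c$,
$$\mathbb P\Big(L^*\le\frac{\alpha n+c\sqrt n}{\lambda_r}\Big)\longrightarrow\Phi(c/\sigma),\qquad \sigma=\frac{\kappa\sqrt{e^{-\alpha}-(1+\alpha)e^{-2\alpha}}}{1+\rho-\kappa e^{-\alpha}} .$$

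*Proof.* See Supplementary Material A.4.

## 6 Conclusion and Discussion

The depth that Snuffy needs for uniform universality is set by the balance between returns and uncovered patches. The two kinds of global patches contribute at different rates. Fixed global patches return in every layer, and they give a layer count proportional to $1/m$. Random ones return only by coincidence, and they give a count of order $1/\sqrt m$. This depth is needed to deliver the patch-level outputs. By rule (i) in Lemma 3, one layer suffices for a slide-level score read at a global patch.

The construction does not bound the number of heads, the number of neurons or the size of the weights, whereas [2] fixes the block size and lets the depth grow. For $d\le m\le5d$ we prove only the lower bound. Some condition on the width is needed to improve on $\log 2$: for $m=d$ and $\lambda_{top}=0$, Lemma 4 and (1) force $L\ge(n-1)/\lambda_r$. We also leave open which of $T-1$ and $T$ equals $L^*$, and the case in which $\Lambda_{top}$ varies with the input.

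# Supplementary Materials

## A Theory

### A.1 Proof of Lemma 1

Put $M=2D+1$.

**Step 1: one encoding for all rational bases.** We find $\psi$ such that, for every basis $\theta_1,\dots,\theta_M$ of $\mathbb Q^M$ and every $\phi\in C(K)$, there are continuous $g_q:\mathbb R\to\mathbb R$ with
$$\phi=\sum_{q=1}^M g_q(\theta_q\cdot\psi),\qquad\|g_q\|\le4\|\phi\|.\tag{4}$$
What matters for Step 2 is that the constant $4$ does not depend on the basis.

For $\|\phi\|\le1$, let $\mathcal O_\phi$ be the set of $\psi\in C(K,\mathbb R^M)$ for which there are continuous $g_q$ with
$$\|g_q\|\le\frac1M,\qquad\Big\|\phi-\sum_qg_q(\psi_q)\Big\|<1-\frac1{2M}.$$
This set is open, since the same $g_q$ work for nearby maps.

To see that it is dense, fix $\psi$ and a small $\eta>0$. For $q\in[M]$, delete from $[0,1]$ the open intervals $((Mi+q-1)\eta,(Mi+q)\eta)$, $i\in\mathbb Z$. The $D$-th power of the remaining set is a finite family of disjoint closed boxes. Each real number is deleted for at most one $q$, so each point of $K$ is missed by at most $D$ of the $M$ families.

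By Tietze's theorem we can perturb $\psi_q$ so that it is constant on each box of family $q$, with different values on different boxes. The size of the perturbation can be made to tend to zero with $\eta$. Choose a point $w_Q$ in each box $Q$ of family $q$. Choose $g_q$ with $\|g_q\|\le1/M$ that sends the value on $Q$ to $\phi(w_Q)/M$. For small $\eta$, the oscillation of $\phi$ on each box is below $1/(2M)$. Then, for every $w\in K$,
$$\sum_q\Big|\frac{\phi(w)}M-g_q(\psi_q(w))\Big|<\frac1{2M}+\frac{2D}M=1-\frac1{2M}.$$
This proves density.

For $\Theta\in GL_M(\mathbb Q)$, the map $\psi\mapsto\Theta\psi$ is a homeomorphism of $C(K,\mathbb R^M)$. Baire's theorem therefore gives one $\psi$ with $\Theta\psi\in\mathcal O_\phi$ for all such $\Theta$ and all $\phi$ in a countable dense subset of the unit ball. So, in each rational basis, every $\phi\in C(K)$ has an approximation with error at most $(1-\frac1{4M})\|\phi\|$ and with $\|g_q\|\le\|\phi\|/M$. Applying this repeatedly to the remainder and summing the geometric series gives (4).

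**Step 2: products.** Let $V_J$ be the closed span of the products $\prod_{j\le J}\sigma_j(\theta\cdot\psi(w_j))$, with $\theta\in\mathbb R^M$ and $\sigma_j$ continuous. We show by induction that $V_J=C(K^J)$, which proves the lemma. The case $J=1$ is (4).

For $J\ge2$, fix $\sigma_1,\dots,\sigma_{J-1}$ and write $\Pi_\theta=\prod_{j<J}\sigma_j(\theta\cdot\psi(w_j))$. By the induction hypothesis and the Stone–Weierstrass theorem, it suffices to show that $\Pi_\theta\,\phi(w_J)\in V_J$ for all $\theta$ and $\phi$. Take a rational basis all of whose vectors are close to $\theta$, and expand $\phi$ by (4). Then
$$\Big\|\Pi_\theta\,\phi(w_J)-\sum_q\Pi_{\theta_q}\,g_q(\theta_q\cdot\psi(w_J))\Big\|\le4\|\phi\|\sum_q\|\Pi_\theta-\Pi_{\theta_q}\| .$$
The sum on the left lies in $V_J$, and the right side tends to zero as all $\theta_q\to\theta$. ∎

### A.2 Proof of Lemma 2

Fix a layer and write $\mathcal A_k=\mathcal A_k^l$. Since $\Lambda^l\ne\emptyset$ and $n\ge2$, we have $k\in\mathcal A_k$ and $|\mathcal A_k|\ge2$. We first study attention on scalar inputs $z\in\mathbb R^n$. Put
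$$K_k(t;z)=\log\sum_{j\in\mathcal A_k}e^{tz_j},\qquad h_k^{\tau,b}(z)=K_k'(\tau z_k+b;z),$$
where primes denote derivatives in $t$. Thus $h^{\tau,b}$ is the head with keys and values $z_j$ and queries $\tau z_k+b$.

**Lemma 5.** Let the coordinates of $z^0\in\mathbb R^n$ be linearly independent over $\mathbb Q$. For each $k$, let $P_k$ be a polynomial in $(\zeta_j)_{j\in\mathcal A_k}$. There are finite linear combinations $G^\delta$ of the maps $h^{\tau,b}$ such that $G_k^\delta(z^0+\delta\zeta)\to P_k(\zeta)$ as $\delta\to0$, for all $k$, uniformly on compact sets.

*Proof.* Let $p$ bound the degrees, and let $\mathcal P$ be the finite-dimensional space of all such tuples of degree at most $p$. It suffices to show that $\mathcal P$ is spanned by the degree-$p$ Taylor polynomials of the $h^{\tau,b}$ at $z^0$, in the variable $\zeta=z-z^0$. Indeed, we can then choose combinations $G^{(s)}$ whose Taylor polynomials are the homogeneous parts of $(P_k)_k$ of degree $s$. The combination $G^\delta=\sum_{s\le p}\delta^{-s}G^{(s)}$ has error $O(\delta)$.

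Let $(\ell_k)_k$ be a linear functional on $\mathcal P$ that annihilates all these Taylor polynomials. We show that it is zero. Write $\ell_k[\varphi]$ for $\ell_k$ applied to the degree-$p$ Taylor polynomial of $\varphi$. Differentiating in $b$ gives
$$\sum_{k'}\ell_{k'}\big[K_{k'}''(\tau z_{k'}+b;z)\big]=0.\tag{5}$$

*Isolating one patch.* We have $K_{k'}''(t;z)=\sum_{i<j}\pi_i\pi_j(z_i-z_j)^2$, where $\pi$ is the softmax of $(tz_j)_{j\in\mathcal A_{k'}}$. Each partial derivative of $\pi_i\pi_j$ equals $\pi_i\pi_j$ times a polynomial in $t,z,\pi$. The coordinates of $z^0$ are distinct, so all partial derivatives of $K''_{k'}$ at $(t,z^0)$ decay exponentially as $|t|\to\infty$.

Fix $k$ and $t$. Put $b=t-\tau z_k^0$ in (5) and let $\tau\to\infty$. The terms with $k'\ne k$ tend to zero, since the chain rule adds only powers of $\tau$. The remaining term is
$$\sum_{s=0}^p\frac{\tau^s}{s!}\,\ell_k\big[\zeta_k^sK_k^{(s+2)}(t;z)\big].$$
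A polynomial in $\tau$ that tends to zero vanishes identically. Hence
$$\ell_k\big[\zeta_k^sK_k^{(s+2)}(t;z)\big]=0\qquad(0\le s\le p,\ t\in\mathbb R).\tag{6}$$

*Isolating one exponential.* Let $j_0$ maximize $z_j^0$ over $\mathcal A_k$. For $j\in\mathcal A_k\setminus\{j_0\}$ put $y_j=z_{j_0}-z_j$, with value $y_j^0>0$ at $z^0$. For large $t$ and $z$ near $z^0$,
$$K_k(t;z)=tz_{j_0}+\log\Big(1+\sum_je^{-ty_j}\Big)=tz_{j_0}+\sum_{\beta\ne0}C_\beta e^{-t\beta\cdot y}.$$
Here $\beta$ ranges over multi-indices, $|\beta|=\sum_j\beta_j$, and $C_\beta=(-1)^{|\beta|-1}(|\beta|-1)!/\beta!$. Since $0<|C_\beta|\le n^{|\beta|}$, the series can be differentiated termwise for large $t$. Equation (6) becomes
$$\sum_{\beta\ne0}C_\beta Q_\beta(t)e^{-t\beta\cdot y^0}=0,\qquad Q_\beta(t)=\ell_k\big[\zeta_k^s(\beta\cdot y^0+w_\beta)^{s+2}e^{-tw_\beta}\big],$$
where $w_\beta=\beta\cdot(y-y^0)$.

Each $Q_\beta$ is a polynomial of degree at most $p$, whose coefficients grow at most polynomially in $|\beta|$. The exponents $\beta\cdot y^0$ are distinct by rational independence, and only finitely many lie below any bound. If some $Q_\beta$ were nonzero, the nonzero term with the least exponent would dominate the rest as $t\to\infty$. So every $Q_\beta$ is zero.

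*Conclusion.* The coefficients of $Q_\beta$ give $\ell_k[\zeta_k^s(\beta\cdot y^0+w_\beta)^{s+2}w_\beta^i]=0$ for $i\le p$. Also $\ell_k[\zeta_k^sw_\beta^i]=0$ trivially for $i>p$. Since $\beta\cdot y^0>0$, downward induction on $i$ yields $\ell_k[\zeta_k^sw_\beta^i]=0$ for all $i\ge0$.

This expression is a polynomial in $\beta$ that vanishes at all nonzero multi-indices, so its coefficients vanish. Thus $\ell_k$ annihilates every monomial in $\zeta_k$ and the forms $y_j-y_j^0=\zeta_{j_0}-\zeta_j$. Because $k\in\mathcal A_k$, these forms together with $\zeta_k$ are a basis of the linear forms in $(\zeta_j)_{j\in\mathcal A_k}$. Hence $\ell_k=0$. ∎

**Proof of Lemma 2(a).** Let $W_{in}$ pad with zeros, and put $E_k=2ke_1$. The columns of $W_{in}X+E$ range over disjoint compact sets. By Tietze's theorem, one continuous map sends the $k$-th column to $\chi_k(u_k)$ for every $k$. Approximate this map by $\mathrm{FF}^0$.

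**Proof of Lemma 2(b).** Choose $o_k\in\mathbb R^m$ so that the compact sets $o_k+v_k(\mathcal X)$ are disjoint. There is a continuous $\chi:\mathbb R^m\to\mathbb R^m$ with $\chi(o_k+v_k)=\chi_k(v_k)$ for all $k$, and $\mathrm{FF}^l$ can approximate $\chi$ on a compact neighbourhood of these sets. It therefore suffices to approximate $o_k+v_k$ by $\mathrm{SAttn}^l(H^{l-1})_k$ for all $k$.

Let $\gamma\in\mathbb R^n$ have rationally independent coordinates, and let $\varepsilon>0$. By the hypothesis and the Weierstrass theorem, there are finitely many vectors $a_s,\theta_s\in\mathbb R^m$ and polynomials $P_{s,k}$ with
$$\Big\|o_k+v_k-\gamma_ke_1-\sum_sa_sP_{s,k}\big((\theta_s\cdot u_j)_{j\in\mathcal A_k}\big)\Big\|<\varepsilon\qquad\text{for all }k.$$
After a small perturbation, $\theta_s\cdot e_1\ne0$ for all $s$.

Consider the input $H_j=\gamma_je_1+\delta u_j$. The head with $W_K=W_V=\theta_s^T$, $W_Q=\tau\theta_s^T$ and bias $b$ outputs $h^{\tau,b}(z^0+\delta\zeta)$, where $z^0=(\theta_s\cdot e_1)\gamma$ and $\zeta_j=\theta_s\cdot u_j$. Apply Lemma 5 for each $s$, with multiples of $a_s$ as output matrices. The skip connection contributes $\gamma_ke_1+O(\delta)$. For small $\delta$, the resulting layer maps $H$ to within $2\varepsilon$ of $o_k+v_k$ in every column $k$.

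Fix this $\delta$ and this layer. The layer is continuous, and $H^{l-1}$ can approximate $H$ arbitrarily well because $u$ is reachable. ∎

### A.3 Proof of Proposition 1

For $P,A\in\mathbb R^{d\times\nu}$, define the bilinear map
$$Q(P,A)(i)=\sum_{j\ne i}\frac{P(i)-P(j)}{i-j}\,\big(A(i)-A(j)\big).$$
By (2), $F(P+A)-F(P-A)=4Q(P,A)$. Also, $F$ is unchanged when a constant is added to all entries. We construct a sphere of pairs $P\pm A$, each of which agrees in some column where $F$ differs.

**Step 1: the midpoint controls the outputs.** Let $A\ne0$ and $I=\{i:A(i)=0\}$. We claim that $P\mapsto(Q(P,A)(i))_{i\in I}$ maps onto $\mathbb R^I$.

Otherwise, some nonzero vector $c$ supported in $I$ is orthogonal to $Q(P,A)$ for all $P$. Let $S$ and $S'$ be the supports of $c$ and $A$. They are nonempty and disjoint, and
$$\sum_{i\in S}\sum_{j\in S'}c(i)A(j)\frac{P(i)-P(j)}{i-j}=0\qquad\text{for all }P.$$
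The coefficients of $P(i)$, $i\in S$, show that the rational function $x\mapsto\sum_{j\in S'}A(j)/(x-j)$ vanishes on $S$. This function is nonzero, and its numerator has degree at most $|S'|-1$. So $|S|\le|S'|-1$. Likewise, the coefficients of $P(j)$, $j\in S'$, show that $x\mapsto\sum_{i\in S}c(i)/(i-x)$ vanishes on $S'$. So $|S'|\le|S|-1$, a contradiction.

**Step 2: an odd family of differences.** Let
$$Z=\{z=(z_1,\dots,z_{\nu-1})\in(\mathbb R^d)^{\nu-1}:\ \max_k|z_k|=1\},\qquad \mathcal K(z)=\{k:|z_k|=1\}.$$
Radial projection is an odd homeomorphism from $Z$ to $S^{d(\nu-1)-1}$. Put $z_0=z_\nu=0$, and define $A(z)$ by its columns
$$A(z)_k=(1-|z_k|)\,z_{k-1},\qquad k\in[\nu].$$
The map $A$ is continuous and odd, and $A(z)_k=0$ for $k\in\mathcal K(z)$. If $k$ is the largest element of $\mathcal K(z)$, then $A(z)_{k+1}\ne0$. So $A(z)\ne0$ for all $z\in Z$.

**Step 3: an even family of midpoints.** For $z\in Z$, consider the following condition on $P$:
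$$Q(P,A(z))_k\cdot z_k>1\qquad\text{for all }k\in\mathcal K(z).\tag{7}$$
It has a solution, since by Step 1 we can arrange $Q(P,A(z))_k=2z_k$ for all $k\in\mathcal K(z)$. The set of solutions is convex, and it is the same at $z$ and $-z$. A solution at $z$ is also a solution at all nearby $z'$, because $\mathcal K(z')\subseteq\mathcal K(z)$ there.

A partition of unity therefore gives a continuous solution $\tilde P(z)$. Then $P(z)=\frac12(\tilde P(z)+\tilde P(-z))$ is a continuous even solution.

**Step 4: Borsuk–Ulam.** Let $\mathbf 1$ be the all-ones matrix. Choose $\eta>0$, independently of $B$, so small that
$$X(z)=\tfrac12\mathbf 1+\eta\big(P(z)+A(z)\big)\in[0,1]^{d\times\nu}\qquad\text{for all }z\in Z.$$
Since $b\le d(\nu-1)-1$, there is $z$ with $B(X(z))=B(X(-z))$. Take $k\in\mathcal K(z)$. Then $X(z)_k-X(-z)_k=2\eta A(z)_k=0$. By (7),
$$|F(X(z))_k-F(X(-z))_k|=4\eta^2\,|Q(P(z),A(z))_k|>4\eta^2 .$$
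The proposition follows with $\varepsilon_0=4\eta^2$. ∎

### A.4 Proof of Theorem 2

Write $t=\lambda_{top}$, $r=\lambda_r$, $N=n-t$, $p=r/N$ and $q=1-p$. By (1), for $L\ge1$,
$$S_L:=R_L-\frac dm\nu_L=(t+r)L+\kappa\nu_L-n .$$
This sequence is increasing, so $T\le L$ if and only if $S_L\ge0$.

**Part (a).** The left side of (3) is increasing and unbounded on $[0,\infty)$, and it equals $\kappa<1$ at zero. So $\alpha$ exists and is unique. Multiplying (3) by $e^\alpha$ gives $d/m=\rho\alpha e^\alpha+\int_0^\alpha ye^y\,dy$. Hence
$$\rho\alpha+\frac{\alpha^2}2\le\frac dm\le e^\alpha\Big(\rho\alpha+\frac{\alpha^2}2\Big).\tag{8}$$
The first inequality gives $\alpha\le\mu<\sqrt{2/5}<\log2$. If $\alpha<\mu/3$, the right side of (8) would be below $2(\frac13+\frac19)\frac dm<\frac dm$, which is impossible.

**The mean.** Put $g(x)=(t+r)x+\kappa Ne^{-px}-N$ and $x_0=\alpha N/r$. Then $g(x_0)=0$, and $g'(x)\ge r(1-e^{-px})$ for $x\ge0$. By (8), $0\le\alpha n/r-x_0=\alpha\rho<1$. We claim that
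$$g(L-1)\le\mathbb ES_L\le g(L).\tag{9}$$
The upper bound follows from $\mathbb E\nu_L=Nq^L\le Ne^{-pL}$. For the lower bound, $0\le e^{-p}-q\le p^2$ gives
$$e^{-p(L-1)}-q^{L-1}\le p^2\sum_{i=0}^{L-2}q^i=p(1-q^{L-1}).$$
Thus $e^{-p(L-1)}\le p+q^L$, and
$$\mathbb ES_L-g(L-1)=r+\kappa N\big(q^L-e^{-p(L-1)}\big)\ge r-\kappa r\ge0.$$

**The variance.** We recall why $\nu_L$ is distributed as a sum of independent Bernoulli variables [19]. Write $(i)_r$ for the falling factorial. Put $P_0(w)=(1+w)^N$ and
$$P_L(w)=\sum_{i=0}^N\binom Ni\Big(\frac{(i)_r}{(N)_r}\Big)^Lw^i\qquad(L\ge1).$$
Counting uncovered subsets gives $\mathbb E(1+z)^{\nu_L}=z^NP_L(1/z)$. Since $P_{L+1}=w^rP_L^{(r)}/(N)_r$, Rolle's theorem shows that every $P_L$ has only real roots. So the generating function of $\nu_L$ has only real roots. As its coefficients are nonnegative, it is a product of at most $N$ Bernoulli generating functions.

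The variance of such a sum is at most $N/4$. It is also at most the mean minus the least possible value. Since $\nu_L\ge N-rL$, this difference is at most $N(q^L-1+pL)\le N\binom L2p^2$. Hence, for $x\in\{L-1,L\}$ with $x\ge1$,
$$\sqrt{\operatorname{Var}S_L}\le\sqrt N\min\{px,\tfrac12\}\le\tfrac43\sqrt N\,(1-e^{-px}).\tag{10}$$

**Part (b).** Put $w=c\sqrt N/r$. For the upper tail, take $x=\lceil x_0+w\rceil$ and $L=x+1$. By concavity of $1-e^{-py}$, we have $g'(y)\ge r(1-e^{-px})\,y/x$ on $[0,x]$. By (9),
$$\mathbb ES_L\ge g(x)\ge\int_{x-w}^xg'(y)\,dy\ge\tfrac c2\sqrt N\,(1-e^{-px}).$$
Chebyshev's inequality and (10) give $\mathbb P(T>L)\le64/(9c^2)$.

For the lower tail, take $L=\lfloor x_0-w\rfloor$. If $L<1$, the event $T\le L$ is empty. Otherwise, since $g'$ is increasing,
$$-\mathbb ES_L\ge-g(L)\ge w\,g'(L)\ge c\sqrt N\,(1-e^{-pL}).$$
So $\mathbb P(T\le L)\le16/(9c^2)$.

Thus $x_0-w<T<x_0+w+2$ with probability at least $1-9/c^2$. On this event, Theorem 1 and $0\le\alpha n/r-x_0<1$ give $|L^*-\alpha n/r|\le2+w\le2+c\sqrt n/r$.

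**Part (c).** Take $L=\lfloor(\alpha n+c\sqrt n)/r\rfloor$. Then $N\sim n$, $p\to0$ and $pL\to\alpha$. On an interval containing $x_0$, $L-1$ and $L$ we have $g'=r(1+\rho-\kappa e^{-\alpha}+o(1))$. By (9) and $r=o(\sqrt n)$,
$$\mathbb ES_L=(1+\rho-\kappa e^{-\alpha})\,c\sqrt n+o(\sqrt n).$$

One layer misses two given patches outside $\Lambda_{top}$ with probability $q^2\big(1-\frac{r}{(N-1)(N-r)}\big)$. Therefore
$$\operatorname{Var}\nu_L=Nq^L+N(N-1)q^{2L}\Big(1-\frac{\alpha+o(1)}N\Big)-N^2q^{2L}=\big(e^{-\alpha}-(1+\alpha)e^{-2\alpha}+o(1)\big)\,n .$$
This tends to infinity because $e^\alpha>1+\alpha$. By Lindeberg's theorem, the Bernoulli sum $\nu_L$ is asymptotically normal. Since $S_L-\mathbb ES_L=\kappa(\nu_L-\mathbb E\nu_L)$, we obtain
$$\mathbb P(T\le L)=\mathbb P(S_L\ge0)\longrightarrow\Phi(c/\sigma).$$
Finally, $|L^*-T|\le1=o(\sqrt n/r)$, so the same limit holds for $L^*$. ∎
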